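\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}

\begin{document}

\begin{center}
{\Large\bf Dimension-Free Density Regression in Latent Factor Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} Nonlinear latent factor models are used for density regression in the hope that a few shared factors remove the curse of dimensionality. Their joint density cannot be estimated uniformly once the number of variables $p$ exceeds the sample size $n$. We show that the conditional densities behave differently. Let the variables be bounded $\beta$-H\"older functions of $d$ uniform factors, plus independent normal errors with unknown variances in a fixed range. Under truncated Gaussian process priors, the posterior Kullback--Leibler risk for the density of one variable given the rest, averaged over the choice of that variable, is at most $n^{-2\beta/(2\beta+d)}$ times a power of $\log n$, uniformly in $p$. No identifiability or factor strength condition is needed. The rate is minimax up to logarithms when $p\gtrsim n^{2/(2\beta+d)}$. The proof rests on an inequality for mixtures of $k$ product distributions with suitably bounded components: the sum of all $p$ conditional divergences exceeds the joint divergence by at most a logarithmic factor free of $p$. For a response fixed in advance, a further condition is necessary. We recover the rate in the same range of $p$, with a different estimator, under an index condition, known variances and $\beta\ge1$.

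\section*{1.\quad INTRODUCTION}

A common Bayesian route to density regression is to model the response and predictors jointly and then condition (M\"uller, Erkanli and West, 1996). With many variables, the joint model is often a mixture of products,
\begin{equation}\label{mix}
f(y)=\int\prod_{j=1}^p q_{aj}(y_j)\,\pi(da).
\end{equation}
Examples are latent class models (Dunson and Xing, 2009), item response models and Gaussian process latent variable models (Lawrence, 2005). Kundu and Dunson (2011) made each variable a noisy nonlinear function of one uniform factor, with a Gaussian process (GP) prior on each function. They proposed this as a remedy for the curse of dimensionality in density regression, but their theorems concern a single variable. Contraction rates for that case were obtained by Pati, Bhattacharya and Dunson (2011), Zhou et al.\ (2017) and Plummer et al.\ (2021). Chae et al.\ (2023) gave rates for the joint density in fixed dimension.

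It is not clear that the remedy works for large $p$. The standard argument bounds a conditional error by the joint error, which grows with $p$ because every variable brings new parameters. Even for linear factor models, the joint density is not uniformly estimable when $p$ is of order $n$ (Chakraborty and Dunson, 2026). Joint models have also been criticized because the predictors dominate the likelihood (Hahn, Carvalho and Mukherjee, 2013; Wade et al., 2014).

Existing guarantees for many predictors use other structure. Shen and Ghosal (2016) and Norets and Pati (2017) exploit the irrelevance of some predictors. Fan and Gu (2024) estimate the factors of a linear factor model and regress on them, which adds a term of order $1/p$ to their error bound when the factors are strong. Feng (2023) treats nonlinear factor models with $n,p\to\infty$, assuming that distances between observations are informative about distances between factors. Both factor-based results require that the factors can be recovered.

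In this article we prove that the posterior of the joint model escapes the curse of dimensionality whether or not the factors can be recovered. We assume a correctly specified model with bounded curves and variances. Averaged over the choice of response, the conditional densities are then learned at the rate of a regression on $d$ observed covariates, up to powers of $\log n$, for every $p$ (Theorem 2). This improves the standard argument by a factor of $p$. The rate is optimal for $p\gtrsim n^{2/(2\beta+d)}$, and the averaging cannot simply be dropped (Theorem 3). Theorem 4 treats a fixed response under additional assumptions.

The gain comes from Theorem 1, which shows that the $p$ conditional errors together are not much larger than the joint error. This reverses the approximate tensorization inequalities for entropy (Caputo, Menz and Tetali, 2015). Its closest relatives bound the error in the score of a normal location mixture by the Hellinger error (Jiang and Zhang, 2009; Saha and Guntuboyina, 2020; Chen and Wu, 2026). Those bounds are univariate or depend on the dimension. From Jiang and Zhang we borrow the idea of controlling a first derivative through derivatives of logarithmic order. Dimension-free comparisons among joint divergences of normal location mixtures are given by Jia, Polyanskiy and Wu (2023) and Lee and Ma (2026). Our inequality allows component means that are a distance of order $\sqrt p$ apart, different variances in the two mixtures, and discrete data.

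\section*{2.\quad LATENT FACTOR DENSITY REGRESSION}

\subsection*{2.1.\quad Model Specification}

We observe independent vectors $y_1,\dots,y_n\in\R^p$, with $n,p\ge2$, generated by
\begin{equation}\label{model}
y_{ij}=\mu_j(x_i)+\epsilon_{ij},\qquad \epsilon_{ij}\sim N(0,\sigma_j^2),\qquad x_i\sim\mbox{Uniform}([0,1]^d).
\end{equation}
The errors and the unobserved factors are independent. The number of factors $d$ is fixed, and $d=1$ gives the single factor model of Kundu and Dunson. With $\theta=(\mu_j,\sigma_j)_{j\le p}$, one observation has density
\[
f_\theta(y)=\int_{[0,1]^d}\prod_{j=1}^p\phi_{\sigma_j}(y_j-\mu_j(x))\,dx .
\]
From now on $y_j$ denotes coordinate $j$ of a generic observation, and $y_{-j}$ the other coordinates.

Fix $M\ge2$, $\beta>0$ and $H\ge2d$. The $C^\beta$ norm is the largest sup-norm of a derivative of order at most $\lceil\beta\rceil-1$, plus the largest H\"older constant, of exponent $\beta+1-\lceil\beta\rceil$, of a derivative of that top order. The true parameter $\theta_0$ lies in
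\[
\Theta_0=\{\theta:\ \|\mu_j\|_\infty\le M-1,\ \|\mu_j\|_{C^\beta}\le H,\ 1/M\le\sigma_j\le M\mbox{ for all }j\},
\]
and $f_0=f_{\theta_0}$. The map $x\mapsto(\mu_1(x),\dots,\mu_p(x))$ may cross itself or be flat on large sets. Any number of variables may be weakly related, or unrelated, to the factors.

We also consider the \emph{binary model}. There the $y_{ij}$ are independent Bernoulli variables with log odds $\mu_j(x_i)$ given $x_i$, and the $\sigma_j$ are absent.

\subsection*{2.2.\quad Prior Specification}

Under the prior $\Pi$, the pairs $(\mu_j,\sigma_j)$ are independent with a common law $\nu$. Let $Z$ be a centered GP on $\R^d$ with covariance $\exp(-|x-x'|^2)$, and let $\lambda^d$ have an independent gamma distribution, as in van der Vaart and van Zanten (2009). Under $\nu$, the curve $\mu$ is $x\mapsto Z(\lambda x)$ on $[0,1]^d$, conditioned on $\|\mu\|_\infty\le M$. Independently, $\sigma$ has a density on $[1/M,M]$ that is bounded away from zero. A truncated gamma prior for $\sigma^{-2}$ is one such choice.

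Each variable has its own length scale, and $\nu$ does not depend on $n$, $p$ or $\beta$. The main differences from the prior of Kundu and Dunson are the truncation and the fixed mean and amplitude of the GP. We write $\Pi_n$ for the ordinary posterior.

\section*{3.\quad THEORETICAL PROPERTIES}

The joint and conditional Kullback--Leibler (KL) divergences are
\[
K(f,g)=\int f\log\frac fg,\qquad K_j(f,g)=\int f(y)\log\frac{f(y_j\mid y_{-j})}{g(y_j\mid y_{-j})} .
\]
Thus $K_j$ is the excess logarithmic loss in predicting variable $j$ for a new subject. It is defined for any conditional density $g(y_j\mid y_{-j})$. The chain rule gives $K_j\le K$, and hence $\sum_jK_j\le pK$.

Our first result removes this factor of $p$. It applies to mixtures (\ref{mix}) whose components $q_a=\prod_jq_{aj}$ belong to one of two families.
\begin{itemize}
\item[(G)] Each $q_{aj}$ is $N(\mu_{aj},\sigma_{aj}^2)$, with $|\mu_{aj}|\le M$ and $1/M\le\sigma_{aj}\le M$. Components of the same mixture share their vector of variances. Put $\Delta_j^2(a,b)=(\mu_{aj}-\mu_{bj})^2+(\sigma_{aj}-\sigma_{bj})^2$.
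\item[(B)] Each $q_{aj}$ is a density with values in $[1/M,M]$, relative to a fixed probability measure on the $j$th sample space. Put $\Delta_j^2(a,b)=\int(q_{aj}-q_{bj})^2$.
\end{itemize}
Let $\Delta^2=\sum_j\Delta_j^2$. A mixture has \emph{order} $k$ if its components can be split into at most $k$ measurable groups of $\Delta$-diameter at most one. Every mixture with $k$ components has order $k$. A density $f_\theta$ with $\theta\in\Theta_0$ has order polynomial in $p$.

\begin{theorem}
Let $f\ne g$ be mixtures of order $k$, both from (G) or both from (B). Put $K=K(f,g)$ and $\kappa=\min(K,1)$. Then
\[
\sum_{j=1}^pK_j(f,g)\le C\{K+\kappa\log(ek)\log^4(e/\kappa)\},
\]
where $C$ depends only on $M$.
\end{theorem}

No separation of components or lower bound on their weights is assumed. Some restriction on the components is needed, however. On $\{0,1\}^p$, let $g$ be uniform on the origin and the $p$ unit vectors. Let $f$ be obtained by doubling the weight of the origin and renormalizing. Both are mixtures of $p+1$ point masses, with $K\asymp1/p$ and $\sum_jK_j\asymp1$.

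Theorem 1 suggests that the joint error, which is the cost of learning $p$ curves, is shared among the $p$ conditional densities. Our main result confirms this. Write $\varepsilon_n=n^{-\beta/(2\beta+d)}$.

\begin{theorem}
In model (\ref{model}), and in the binary model, the prior of Section 2.2 satisfies
\[
\sup_{p\ge2}\ \sup_{\theta_0\in\Theta_0}\ E_{\theta_0}\int\frac1p\sum_{j=1}^pK_j(f_0,f_\theta)\,\Pi_n(d\theta)\le C\varepsilon_n^2(\log n)^{2d+9},
\]
where $C$ depends only on $M,H,\beta,d$ and $\nu$.
\end{theorem}

By convexity, the bound also holds for the estimates $\int f_\theta(y_j\mid y_{-j})\Pi_n(d\theta)$. It contains no factor $\log p$, so $p$ may grow arbitrarily fast. The average over $j$ is the natural loss for imputing an entry chosen at random. It also controls a fixed response whose curve comes from the same population as those of the predictors.

\begin{corollary}
Let $\theta_0$ have any distribution on $\Theta_0$ under which the $p$ pairs $(\mu_{0j},\sigma_{0j})$ are exchangeable. Then $E\int K_1(f_0,f_\theta)\Pi_n(d\theta)\le C\varepsilon_n^2(\log n)^{2d+9}$, where the expectation is over $\theta_0$ and the data.
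\end{corollary}

Indeed, the prior is symmetric in the variables, so the $p$ terms in Theorem 2 have equal expectations. The distribution of $\theta_0$ need not be related to the prior.

The next theorem shows that neither the polynomial rate nor the form of the loss can be improved in general. The infima are over all estimators of the relevant conditional densities.

\begin{theorem}
Consider model (\ref{model}). There are $c,C>0$, depending only on $M,H,\beta,d$, for which the following hold, even if all $\sigma_j$ are known to equal one.

(a) If $p\ge Cn^{2/(2\beta+d)}$, then $\inf_{\hat f}\sup_{\Theta_0}E_{\theta_0}\,p^{-1}\sum_jK_j(f_0,\hat f)\ge c\varepsilon_n^2$.

(b) If $p>n$, then $\inf_{\hat f}\sup_{\Theta_0}E_{\theta_0}K_1(f_0,\hat f)\ge c$.
\end{theorem}

Since $K\ge K_1$, part (b) also rules out uniformly consistent estimation of the joint density when $p>n$. Theorem 2 remains valid in that range.

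\section*{4.\quad DENSITY REGRESSION FOR A FIXED RESPONSE}

In the example behind Theorem 3(b), the response depends strongly on a factor that every predictor measures very weakly. The following index condition excludes this. With $\mu_{-1}=(\mu_2,\dots,\mu_p)'$, suppose
\begin{equation}\label{index}
\mu_1(x)=\Psi(\Lambda\mu_{-1}(x)),\qquad\|\Lambda\|_{\rm op}\le H/\sqrt p,\qquad\|\Psi\|_{C^\beta}\le H,
\end{equation}
for an unknown $d\times(p-1)$ matrix $\Lambda$ and an unknown $\Psi:\R^d\to[-M,M]$. This is a nonlinear counterpart of the diversified projections of Fan and Liao (2022). For example, let $d=1$ and $\beta\ge1$, and let the average predictor curve increase with slope bounded away from zero. Then (\ref{index}) holds for every response curve allowed in $\Theta_0$, after enlarging $H$.

\begin{theorem}
In model (\ref{model}), let $\beta\ge1$ and let all $\sigma_j$ be known to equal one. There is an estimator $\hat f$, depending on $M,H,\beta,d$, such that
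\[
E_{\theta_0}K_1(f_0,\hat f)\le C(\varepsilon_n^2+p^{-\beta})(\log n)^C
\]
for all $\theta_0\in\Theta_0$ satisfying (\ref{index}). If $p\ge Cn^{2/(2\beta+d)}$, the minimax risk over this class lies between $c\varepsilon_n^2$ and $C\varepsilon_n^2(\log n)^C$. The constants depend only on $M,H,\beta,d$.
\end{theorem}

The term $1/p$ in Fan and Gu (2024) reflects their target, which is the regression on the unobserved factors. It falls below $\varepsilon_n^2$ only when $p\ge n^{2\beta/(2\beta+d)}$. Our target is the true conditional density given the predictors, and for it $n^{2/(2\beta+d)}$ predictors suffice.

\section*{5.\quad DISCUSSION}

For bounded nonlinear factor models, fitting many variables jointly costs at most a power of $\log n$ in average predictive risk, compared with the regression rate for observed factors. Theorem 1 does not involve the prior or the uniform factors. It therefore converts a joint KL bound into a conditional one for any estimator that is a mixture of moderate order from (G) or (B).

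Several questions remain open. We have not found the minimax rate for $p\ll n^{2/(2\beta+d)}$, where smoothing by the errors can make the problem easier. We do not know whether the joint posterior attains the rate in Theorem 4. The logarithmic powers are not optimized, and the constants grow quickly with $M$. Finally, the results concern the exact posterior in a correctly specified model, and do not address the mixing of Gibbs samplers.

\section*{APPENDIX: PROOF OF RESULTS}

The positive constants $c,C$ may change from line to line. In the proof of Theorem 1 they depend only on $M$. Afterwards they may also depend on $H,\beta,d,\nu$.

\bigskip\noindent\textbf{Proof of Theorem 1}:

We condition on the component $a$ that generated the observation, which makes the coordinates independent. We then show that $(f-g)/(f+g)$ is essentially of low degree in the orthogonal expansion under $q_a$.

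Let $Y\sim q_a$. In case (G), write $Y_j=\mu_{aj}+\sigma_{aj}\xi_j$. Derivatives are taken with respect to $\xi$, and tensors carry the Euclidean norm. For another component $b$, set
\[
V(b)=\|\nabla\log(q_b/q_a)\|^2+\|\nabla^2\log(q_b/q_a)\|^2 .
\]
In case (B), let $Y'$ be an independent draw from $q_a$, and let $Y^I$ be $Y$ with the coordinates in $I$ replaced by those of $Y'$. For disjoint $I,J$, set
\[
D_JF(Y^I)=\sum_{J'\subset J}(-1)^{|J\setminus J'|}F(Y^{I\cup J'}),\qquad v_j(b)=\frac{(q_b/q_a)(Y^{\{j\}})}{(q_b/q_a)(Y)}-1,
\]
and $V(b)=\sum_jv_j(b)^2$. Note that $M^{-4}\le1+v_j\le M^4$. In both cases $E_a$ denotes expectation given $a$.

There is $\gamma=\gamma(M)\in(0,1/2]$ such that, with $\Delta=\Delta(a,b)$,
\begin{gather}
\int\sqrt{q_aq_b}\le e^{-c\Delta^2},\qquad\int q_a(q_a/q_b)^\gamma\le e^{C\Delta^2},\qquad\int q_b^2/q_a\le e^{C\Delta^2},\label{basic}\\
E_ae^{sV(b)}\le e^{Cs\Delta^2}\quad(0\le s\le c).\label{mgf}
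\end{gather}
In case (G), the last bound in (\ref{basic}) is asserted only when $\sigma_{bj}^2\le1.5\,\sigma_{aj}^2$ for all $j$. All four quantities factorize, so it suffices to check one coordinate. In case (B) the bounds follow from Taylor's formula and boundedness. In case (G) the first follows from the formula for the normal affinity. For $\gamma=1/(2M^4)$, the logarithms of the next two integrals are smooth in the parameters and vanish, with their gradients, at $a=b$. For (\ref{mgf}), coordinate $j$ contributes at most $C\Delta_j^2(1+\xi_j^2)$ to $V$. By Jensen's inequality, (\ref{basic}) also gives $K(q_a,q_b)\le C\Delta^2$.

For a mixture $g$ with mixing law $\pi_g$, let $\av{\cdot}_g$ denote the average over $b$ with respect to $q_b(Y)\pi_g(db)/g(Y)$. Put $S_g=\log\av{e^{sV}}_g\ge0$, where $s=s(M)>0$ is small.

\begin{lemma}\label{local}
(i) If $g$ has order $k$ and $\rho=\inf_b\Delta^2(a,b)$ over its components, then $E_a\{e^{S_g}(g/q_a)^{1/2}\}\le Cke^{-c\rho}$.

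(ii) If $f$ has order $k$, then $\int E_a(q_a/f)\,\pi_f(da)\le Ck$.
\end{lemma}

\begin{proof}
Let $G_i$ be the groups of $g$, and choose $b_i\in G_i$. Since $\av{\one_{G_i}e^{sV}}_g\le\av{\one_{G_i}e^{2sV}}_g^{1/2}$, the expectation in (i) is at most
\[
\sum_iE_a\Big[\Big(\frac{q_{b_i}}{q_a}\Big)^{1/4}\Big\{\int_{G_i}e^{2sV(b)}\frac{q_b}{\sqrt{q_aq_{b_i}}}\,\pi_g(db)\Big\}^{1/2}\Big].
\]
Two applications of the Cauchy--Schwarz inequality bound the $i$th term by
\[
\Big(\int\sqrt{q_aq_{b_i}}\Big)^{1/2}\sup_{b\in G_i}\Big\{E_ae^{4sV(b)}\int q_b^2/q_{b_i}\Big\}^{1/4}.
\]
We have $\Delta(b,b_i)\le1$. For small $s$, (\ref{basic}) and (\ref{mgf}) therefore bound this by $Ce^{-c\Delta^2(a,b_i)}$.

For (ii), let $a$ lie in a group $G$ of $f$ with positive mass. Convexity of $1/t$ gives $\int q_a^2/f\le\pi_f(G)^{-1}\sup_{b\in G}\int q_a^2/q_b\le C/\pi_f(G)$. Now integrate over $a$.
\end{proof}

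For the rest of this proof, $E=\int E_a\,\pi_f(da)$, so that $Y\sim f$. Define
\[
w=\frac{f+g}2,\qquad\psi=\log\frac fg,\qquad u=\frac{f-g}{f+g}=\tanh\frac\psi2,\qquad e^T=e^{S_f}+(g/f)^{1/2}e^{S_g}.
\]
We have $e^{S_w}=(fe^{S_f}+ge^{S_g})/(f+g)$. Together with Lemma \ref{local} and Cauchy--Schwarz, this gives
\begin{equation}\label{T}
0\le S_f,S_w\le T,\qquad S_g\le T+\psi/2,\qquad Ee^{T/2}\le Ck.
\end{equation}
We repeatedly use that a nonnegative variable whose exponential has mean at most $e^S$ has $r$th moment at most $\{C(r+S)\}^r$ for $r\ge1$.

Put $\Phi(t)=e^{-t}-1+t\ge0$, so that $K=E\Phi(\psi)$. Since $\Phi(t)\ge c\min(t^2,|t|)$,
\begin{equation}\label{small}
Eu^2\le C\kappa,\qquad P(|\psi|>1)\le C\kappa,\qquad E|\psi|\one_{|\psi|>1}\le CK.
\end{equation}
Define $A_r^2=\|\nabla^ru\|^2/r!$ in case (G), and $A_r^2=\sum_{|J|=r}\{D_Ju(Y)\}^2$ in case (B).

\begin{lemma}\label{deriv}
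For each fixed $r\ge1$, $\ EA_r^2\le C_r\,\kappa\{\log(ek)\log^4(e/\kappa)\}^r$.
\end{lemma}

\begin{proof}
Fix an integer $m\ge1$. Put $W=(f+g)/q_a$, $W_-=(f-g)/q_a=uW$ and $R=C(T+m^2)$. We claim that, with $\zeta_r=R^{r/2}/\sqrt{r!}$,
\begin{equation}\label{rec}
A_i\le\zeta_i+\sum_{r=1}^i\binom ir^{1/2}A_{i-r}\zeta_r\qquad(1\le i\le m).
\end{equation}

In case (G), $\log(q_b/q_a)$ is quadratic in $\xi$. Hence $\nabla^r(q_b/q_a)/(q_b/q_a)$ is a sum over partial matchings of $r$ indices, with a Hessian for each pair and a gradient for each unmatched index. There are at most $\binom r{2l}r^l$ matchings with $l$ pairs. The norm of the sum is thus at most
\[
\{V^{1/2}+(rV^{1/2})^{1/2}\}^r\le\{C(V+r^2)\}^{r/2}.
\]
Averaging with $\av\cdot_w$ and using (\ref{T}), we find that $\|\nabla^rW\|$ and $\|\nabla^rW_-\|$ are at most $WR^{r/2}$ for $r\le m$. The Leibniz rule for $uW=W_-$ gives
\[
W\|\nabla^iu\|\le\|\nabla^iW_-\|+\sum_{r=1}^i\binom ir\|\nabla^{i-r}u\|\,\|\nabla^rW\|.
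\]
Division by $W\sqrt{i!}$ yields (\ref{rec}).

In case (B), the discrete Leibniz rule reads
\begin{equation}\label{leib}
W(Y^J)D_Ju(Y)=D_JW_-(Y)-\sum_{I\subsetneq J}D_Iu(Y)\,D_{J\setminus I}W(Y^I).
\end{equation}
Fix $I$ with $|I|\le m$. Let $\av\cdot_I$ be the average $\av\cdot_w$ with the weights evaluated at $Y^I$. These weights are at most $M^{8m}$ times those at $Y$, so $\av{e^{sV}}_I\le M^{8m}e^T$. If $J'$ is disjoint from $I$ and has size $r\le m$, then
\[
\frac{|D_{J'}W(Y^I)|}{W(Y^{I\cup J'})}\le M^{4r}\Big\langle\prod_{j\in J'}|v_j|\Big\rangle_I .
\]
The sum of the squares over such $J'$ is at most $M^{8r}\av{V^r}_I/r!\le\zeta_r^2$. The same holds with $W_-$ in the numerator. Divide (\ref{leib}) by $W(Y^J)$ and take the Euclidean norm over $|J|=i$. Applying Cauchy--Schwarz to the $\binom ir$ terms with $|J\setminus I|=r$ gives (\ref{rec}).

We have $A_0\le1$, and $1+3^i(e^{1/3}-1)\le3^i$ for $i\ge1$. Induction in (\ref{rec}) therefore gives $A_i\le3^i\sqrt{i!}\,R^{i/2}$. By (\ref{T}),
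\begin{equation}\label{high}
EA_m^2\le\{Cm(m^2+\log(ek))\}^m .
\end{equation}

Expand $u$ in $L^2(q_a)$, using Hermite polynomials in case (G) and the decomposition of Efron and Stein (1981) in case (B). The latter writes $u=\sum_Iu_I$, where $u_I$ depends only on the coordinates in $I$, has mean zero in each of them, and is assigned degree $|I|$. Let $\alpha_l$ be the squared norm of the part of degree $l$, averaged over $a\sim\pi_f$. By orthogonality, $EA_r^2$ equals $\sum_l\binom lr\alpha_l$ in case (G), and $2^r$ times this sum in case (B).

Since $\binom lm\ge(l/m)^m$ for $l\ge m$, (\ref{high}) gives $\sum_{l\ge m}l^m\alpha_l\le D^m$, where $D=Cm^2(m^2+\log(ek))\ge m$. Splitting the sum at $l=eD$, we obtain for $r\le m$
\[
\sum_ll^r\alpha_l\le(eD)^r(Eu^2+e^{-m}).
\]
Take $m=r+\lceil\log(1/\kappa)\rceil$ and use (\ref{small}).
\end{proof}

Let $\Gamma(F)=\|\nabla F\|^2$ in case (G), and $\Gamma(F)=\sum_j\{D_{\{j\}}F(Y)\}^2$ in case (B). We next show that
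\begin{equation}\label{dir}
\sum_jK_j(f,g)\le CE\Gamma(\psi).
\end{equation}
In case (G) we use the logarithmic Sobolev inequality for normal mixtures (Chen, Chewi and Niles-Weed, 2021). If $g_1$ is the convolution of $N(0,\sigma^2)$, $1/M\le\sigma\le M$, with a law on $[-M,M]$, then every smooth positive density $f_1$ satisfies
\[
K(f_1,g_1)\le C(M)\int f_1[\{\log(f_1/g_1)\}']^2 .
\]
Each $g(\cdot\mid y_{-j})$ has this form, which gives (\ref{dir}).

In case (B), fix $y_{-j}$ and take moments under $f(\cdot\mid y_{-j})$. The conditional divergence is $\log Ee^{-(\psi-E\psi)}$. Since $\psi$ varies by at most $4\log M$ in $y_j$, this is at most $C\,{\rm var}(\psi)$. Also $f(\cdot\mid y_{-j})\le M^2q_{aj}$ for every $a$. The variance is therefore at most $CE_a\{(D_{\{j\}}\psi)^2\mid Y_{-j}=y_{-j}\}$, and (\ref{dir}) follows.

On $\{|\psi|\le1\}$ we have $\Gamma(\psi)\le CA_1^2$, because $\tanh^{-1}$ is Lipschitz on compact subsets of $(-1,1)$. Everywhere, writing $\psi=\log(f/q_a)-\log(g/q_a)$ gives
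\[
\Gamma(\psi)\le C(\av V_f+\av V_g)\le C(T+|\psi|).
\]
For an event $\Omega$, Jensen's inequality and (\ref{T}) give $ET\one_\Omega\le2P(\Omega)\log\{Ck/P(\Omega)\}$. Hence, by (\ref{small}),
\begin{equation}\label{tail}
E(T+|\psi|)\one_{|\psi|>1}\le C\{K+\kappa\log(ek/\kappa)\}.
\end{equation}
The theorem follows from (\ref{dir}), (\ref{tail}) and Lemma \ref{deriv} with $r=1$.\hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem 2}:

Convexity gives $K_j(f_0,f_\theta)\le C$ and $K(f_0,f_\theta)\le Cp$, so we may assume that $n$ is large. Put
\[
\ell=(\log n)^{d+1},\qquad\delta^2=\varepsilon_n^2\ell,\qquad L=\log(np).
\]
Write $\theta(x)$ for the component of $f_\theta$ at factor value $x$. The binary model belongs to (B), with a larger $M$, and has $\Delta_j\le C|\mu_{aj}-\mu_{bj}|$. The proof below covers it on deleting $\sigma$.

For fixed $r\ge1$ and every $z\ge1/n$,
\begin{equation}\label{logs}
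L^r\min(1,pz)\le C_r\,pz\log^rn .
\end{equation}
Indeed, $L\le2\log n$ if $p\le n$, and $L^r\le C_r(p/n)\log^rn$ if $p>n$.

Let $t(\mu)$ be the least integer $t\ge1$ such that $\|\partial^\alpha\mu\|_\infty\le\alpha!\,t^{1+|\alpha|/d}$ for all multi-indices $\alpha$. The next lemma is a version of estimates in van der Vaart and van Zanten (2009).

\begin{lemma}\label{prior}
(i) $\int e^{ct(\mu)}d\nu\le C$.

(ii) For $1\le t\le n$, the set $\{t(\mu)\le t\}$ is covered by $e^{Ct\ell}$ sup-norm balls of radius $1/n$.

(iii) $\nu(\|\mu-\mu_{0j}\|_\infty\le C\varepsilon_n,\ |\sigma-\sigma_{0j}|\le\varepsilon_n)\ge e^{-Cn\delta^2}$, uniformly over $\Theta_0$ and $j$.
\end{lemma}

\begin{proof}
The event $\|\mu\|_\infty\le M$ has positive probability and contains the ball in (iii), so we may ignore the conditioning.

(i) We have ${\rm var}(\partial^\alpha Z)=(2\alpha)!/\alpha!\le4^{|\alpha|}\alpha!$. On a unit cube, $\sup|F|\le\sum_{\alpha'\in\{0,1\}^d}\int|\partial^{\alpha'}F|$. The supremum of $|\partial^\alpha Z|$ over such a cube thus has sub-Gaussian norm at most $C4^{|\alpha|}\alpha!$. For $\lambda\le t^{1/d}/8$, a union bound over cubes and $\alpha$ gives
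\begin{equation}\label{rough}
P(t(\mu)>t\mid\lambda)\le Ct\sum_\alpha\exp(-ct^24^{|\alpha|})\le Cte^{-ct^2}.
\end{equation}
Combine this with the exponential tail of $\lambda^d$.

(ii) Split $[0,1]^d$ into at most $Ct$ cubes of side at most $t^{-1/d}/2$. On each, the Taylor polynomial of degree $C\log n$ at the center has error at most $1/(2n)$. It has at most $C\log^dn$ coefficients, and $n^C$ values for each suffice.

(iii) Let $\lambda_n^d=n\varepsilon_n^2$. The event $\lambda\in[\lambda_n,2\lambda_n]$ has probability at least $e^{-C\lambda_n^d}$. Fix such a $\lambda$. By (\ref{rough}) and (ii), with $t$ of order $\lambda_n^d$, some ball of radius $1/n$ has probability at least $e^{-Cn\delta^2}$. By Anderson's inequality, so does the centered ball.

Extend $\mu_{0j}$ to a $C^\beta$ function with fixed compact support. Convolve it, at bandwidth $1/\lambda_n$, with a kernel whose Fourier transform is smooth, supported in the unit ball and equal to one near zero. The result $\tilde\mu$ is within $C\lambda_n^{-\beta}=C\varepsilon_n$ of $\mu_{0j}$. The spectral density of $Z(\lambda\,\cdot)$ is at least $c\lambda_n^{-d}$ on the ball of radius $\lambda_n$. The squared reproducing kernel norm of $\tilde\mu$ is therefore at most $C\lambda_n^d$. By the Cameron--Martin formula, shifting the centered ball to $\tilde\mu$ multiplies its probability by at least $e^{-C\lambda_n^d}$. The condition on $\sigma$ has probability at least $c\varepsilon_n$.
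\end{proof}

Let $\Theta_1=\{\theta:\sum_jt(\mu_j)\le t_*\}$, where $t_*=C_0np\delta^2$ and $C_0$ is a large constant. For $\theta\in\Theta_1\cup\Theta_0$, the map $x\mapsto\theta(x)$ sends cubes of volume $e^{-CL}$ to sets of $\Delta$-diameter at most one. Hence $f_\theta$ has order $e^{CL}$.

\begin{lemma}\label{joint}
For every $p\ge1$, $\ E\Pi_n(\Theta_1^c)\le1/n$ and $E\int K(f_0,f_\theta)\,\Pi_n(d\theta)\le Cp\delta^2\ell\log^2n$.
\end{lemma}

A Hellinger bound does not suffice here. A fitted surface may miss a small part of the true one, and the loss on that part can be of order $p$. We therefore also track
\[
\rho_\theta(x)=\min_{x'}\Delta^2(\theta_0(x),\theta(x'))\le Cp .
\]
Steps 1--3 below adapt the prior mass and square root arguments of Ghosal, Ghosh and van der Vaart (2000) and Walker (2004). Step 4 subsamples variables, in the spirit of the margin argument of Schapire et al.\ (1998).

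\begin{proof}
\emph{Step 1: The marginal likelihood.} Let $f^n$ denote the likelihood of the sample under $f$, and put $\bar f=\int f_\theta^n\,d\Pi$. Let $U$ be the product of the $p$ sets in Lemma \ref{prior}(iii). The function $(y,z)\mapsto y^{1+\gamma}z^{-\gamma}$ is jointly convex, so (\ref{basic}) gives
\begin{equation}\label{evid}
E(f_0^n/\bar f)^\gamma\le\Pi(U)^{-\gamma}e^{Cnp\varepsilon_n^2}\le e^{Cnp\delta^2}.
\end{equation}
By Cauchy--Schwarz and Jensen's inequality,
\[
E\Pi_n(\Theta_1^c)\le E\{\Pi_n(\Theta_1^c)^{\gamma/2}\}\le\Pi(\Theta_1^c)^{\gamma/2}e^{Cnp\delta^2}.
\]
Lemma \ref{prior}(i) gives $\Pi(\Theta_1^c)\le C^pe^{-ct_*}$. This proves the first assertion when $C_0$ is large.

\emph{Step 2: Discretization.} Call $\min\{t(\mu),n\}$ the level of $(\mu,\sigma)$. Partition the curves of level $t<n$ with $\|\mu\|_\infty\le M$ into at most $e^{Ct\ell}$ sets of diameter at most $2/n$, and choose a representative in each. The curves of level $n$ form one set, represented by zero. Split the range of $\sigma$ into $Cn$ intervals of length at most $1/n$, represented by their midpoints. This defines cells for one variable, and all representative curves are $n^C$-Lipschitz. There are at most $2^t$ sequences of $N$ positive integers with sum at most $t$, so
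\begin{equation}\label{count}
\#\{N\mbox{-tuples of cells with total level at most }t\}\le e^{Ct\ell}.
\end{equation}
Let $\mathcal B$ be the set of products of $p$ cells with total level at most $t_*$. These products cover $\Theta_1$. For $B\in\mathcal B$, let $\theta_B$ be its representative, and write $f_B,\rho_B$ accordingly. At most $t_*/n$ of its variables have level $n$. Hence
\begin{equation}\label{cell}
\sup_x\Delta^2(\theta(x),\theta_B(x))\le Cp\delta^2\qquad(\theta\in B).
\end{equation}

\emph{Step 3: The fit at the sampled factors.} Let $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, $h_B=h(f_0,f_B)$ and $\tilde\rho_B=\rho_B\one\{\rho_B>C_1L\}$. Consider one observation with factor $x$, and put $a=\theta_0(x)$. Write
\[
(f_B/f_0)^{1/2}=(f_B/f_0)^{1/4}(f_B/q_a)^{1/4}(q_a/f_0)^{1/4}.
\]
Apply H\"older's inequality with exponents $4,2,4$, and then Lemma \ref{local}. For small $c_1\le1/4$ and large $C_1$,
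\[
E\big[(f_B/f_0)^{1/2}e^{2c_1\rho_B(x)}\one\{\rho_B(x)>C_1L\}\big]\le e^{CL-cC_1L}\le1/n.
\]
Put $F_B=c_1\{nh_B^2+\sum_i\tilde\rho_B(x_i)\}$, where the $x_i$ are the true factors. By independence,
\[
E\{(f_B^n/f_0^n)^{1/2}e^{2F_B}\}\le e^{2c_1nh_B^2}(1-h_B^2/2+1/n)^n\le e.
\]
Let $\bar f_B=\int_Bf_\theta^n\,d\Pi$. Convexity, (\ref{basic}) and (\ref{cell}) give $\int\bar f_B^2/f_B^n\le e^{Cnp\delta^2}$. Two applications of Cauchy--Schwarz then give
\[
E\{(\bar f_B/f_0^n)^{1/2}e^{F_B}\}\le e^{1/2}\Big(\int\bar f_B^2/f_B^n\Big)^{1/4}\le e^{Cnp\delta^2}.
\]
By Jensen's inequality and $\Pi_n(B)\le\Pi_n(B)^{1/2}$,
\begin{align*}
\sum_{B\in\mathcal B}\Pi_n(B)F_B&\le\log\Big\{1+\sum_{B\in\mathcal B}\Pi_n(B)e^{F_B}\Big\}\\
&\le\log\{1+(f_0^n/\bar f)^{1/2}\}+\log\Big\{1+\sum_{B\in\mathcal B}(\bar f_B/f_0^n)^{1/2}e^{F_B}\Big\}.
\end{align*}
Take expectations and use Jensen's inequality, (\ref{evid}) and (\ref{count}). This yields
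\begin{equation}\label{insample}
E\sum_{B\in\mathcal B}\Pi_n(B)\Big\{h_B^2+\frac1n\sum_i\tilde\rho_B(x_i)\Big\}\le Cp\delta^2\ell .
\end{equation}

\emph{Step 4: The fit at a new factor.} Let $P$ be the uniform law on $[0,1]^d$ and $P_n$ the empirical law of the $x_i$. We claim that, for $1/n\le\tau\le C$,
\begin{equation}\label{gen}
E\max_{B\in\mathcal B}\{P(\rho_B>8p\tau)-2P_n(\rho_B>p\tau)\}_+\le C\delta^2\ell\log n/\tau .
\end{equation}
Draw a list $J$ of $N=\lceil C\log n/\tau\rceil$ indices uniformly from $\{1,\dots,p\}$, with replacement and independently of the data. Fix $B$. Let $Q(x,x')$ and $\hat Q(x,x')$ be the averages of $\Delta_j^2(\theta_0(x),\theta_B(x'))$ over all $j$ and over $J$, respectively.

The summands lie in $[0,C]$. At any one point, Bernstein's inequality shows that $|\hat Q-Q|\le(Q+\tau)/2$ except with probability $2e^{-cN\tau}$. Moreover, $[0,1]^{2d}$ splits into $n^C$ cubes on which every summand varies by at most $1/(10n)$. Thus $|\hat Q-Q|\le Q/2+\tau$ everywhere, with probability at least $3/4$. By Markov's inequality, the total level of the sampled cells is at most $4Nt_*/p$ with probability at least $3/4$.

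When both events occur, the set $\Omega=\{x:\min_{x'}\hat Q(x,x')>3\tau\}$ satisfies
\[
\{\rho_B>8p\tau\}\subset\Omega\subset\{\rho_B>p\tau\}.
\]
Given $J$, this set depends on $B$ only through the sampled cells. By (\ref{count}), it belongs to a family $\mathcal A_J$ that does not depend on $B$ or the data and has $\log|\mathcal A_J|\le CNn\delta^2\ell$. For every $B$ the two events hold together with probability at least $1/2$. The maximum in (\ref{gen}) is therefore at most
\[
2E_J\max_{\Omega\in\mathcal A_J}\{P(\Omega)-2P_n(\Omega)\}_+ .
\]
For a fixed $\Omega$, the binomial generating function gives $E\exp[n\{P(\Omega)-2P_n(\Omega)\}/2]\le1$. So, given $J$, the inner maximum has expectation at most $(2/n)\log(1+|\mathcal A_J|)$. This proves (\ref{gen}).

Let $\tau_i=2^i\max(1/n,C_1L/p)$ for $i\ge0$. For $z\ge0$,
\[
z\one\{z>8\tau_0\}\le16\sum_i\tau_i\one\{z>8\tau_i\},\qquad\sum_i\tau_i\one\{z>\tau_i\}\le2z\one\{z>\tau_0\}.
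\]
Apply these with $z=\rho_B/p$, for which only $C\log n$ values of $i$ contribute. From (\ref{insample}) and (\ref{gen}),
\begin{equation}\label{outsample}
E\sum_{B\in\mathcal B}\Pi_n(B)\int\rho_B\one\{\rho_B>8C_1L\}\,dP\le Cp\delta^2\ell\log^2n .
\end{equation}

\emph{Step 5: The KL divergence.} Fix $\theta\in B\cap\Theta_1$ and put $\psi=\log(f_0/f_\theta)$. Given $x$, let $a=\theta_0(x)$. Restrict the integral defining $f_\theta$ to a cube of volume $e^{-CL}$ containing the minimizer in $\rho_\theta(x)$. Jensen's inequality and (\ref{basic}) give $E_a(q_a/f_\theta)^\gamma\le e^{C\{L+\rho_\theta(x)\}}$. Since $E_a(f_0/q_a)^\gamma\le1$, we obtain
\[
E_ae^{\gamma\psi/2}\le e^{C\{L+\rho_\theta(x)\}}.
\]
For a large constant $C_2$, it follows that $E_a\psi\one\{\psi>C_2L\}$ is at most $1/n$ if $\rho_\theta(x)\le32C_1L$, and at most $C\rho_\theta(x)$ otherwise. Also $\Phi(t)\le CL(1-e^{-t/2})^2$ for $t\le C_2L$, and $\Phi(t)\le t$ for $t\ge0$. Consequently
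\[
K(f_0,f_\theta)\le CLh^2(f_0,f_\theta)+C\int\rho_\theta\one\{\rho_\theta>32C_1L\}\,dP+1/n .
\]
By (\ref{cell}), $h^2(f_0,f_\theta)\le2h_B^2+Cp\delta^2$ and $\rho_\theta\le2\rho_B+Cp\delta^2$. The second inequality implies
\[
\rho_\theta\one\{\rho_\theta>32C_1L\}\le4\rho_B\one\{\rho_B>8C_1L\}+Cp\delta^2 .
\]
Integrate over $\Theta_1$ with respect to $\Pi_n$ and take expectations. By (\ref{insample}) and $h^2\le2$, the Hellinger term is at most $CL\min(1,p\delta^2\ell)$, to which (\ref{logs}) applies. The next term is bounded by (\ref{outsample}). Finally, $\Theta_1^c$ contributes at most $Cp/n$.
\end{proof}

Put $z=\delta^2\ell\log^2n=\varepsilon_n^2(\log n)^{2d+4}$ and $\kappa=\min\{K(f_0,f_\theta),1\}$. For fixed $r'$, we have $\kappa\log^{r'}(e/\kappa)\le C(\kappa+1/n)\log^{r'}n$. Lemma \ref{joint} and (\ref{logs}) therefore give, for fixed $r,r'\ge1$,
\begin{equation}\label{final}
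\frac1pE\int\{K(f_0,f_\theta)+L^r\kappa\log^{r'}(e/\kappa)\}\,\Pi_n(d\theta)\le Cz(\log n)^{r+r'}.
\end{equation}
On $\Theta_1$, apply Theorem 1 with $\log(ek)\le CL$, and then (\ref{final}) with $r=1$ and $r'=4$. The complement of $\Theta_1$ contributes at most $C/n$.\hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem 3}:

We use Assouad's lemma (Tsybakov, 2009, Chapter 2). If laws indexed by $\{0,1\}^N$ have KL divergence at most $1/2$ between neighbors, then every estimator has expected Hamming error at least $N/4$ under the uniform prior. Throughout, all $\sigma_j=1$.

(a) For each coordinate of $x$, assign $\lfloor p/(2d)\rfloor$ variables a curve equal to that coordinate, leaving variable 1 unassigned. The vector of the $d$ block averages is $x+e$, where $e$ is normal, independent of $x$, and has $E|e|^2\le C/p$.

Let $m=\lceil n^{1/(2\beta+d)}\rceil$. In each of the $m^d$ grid cubes, place a rescaled copy $b_l$ of a fixed smooth bump, with height $c_0m^{-\beta}$. Give each of the remaining variables, at least $p/2$ in number, a curve $\sum_l\omega_lb_l$ with its own independent uniform $\omega\in\{0,1\}^{m^d}$. For small $c_0$ these parameters lie in $\Theta_0$.

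Fix one such variable $j$ and condition on the curves of the others. The law of $y_{-j}$ does not depend on $\omega$. Put $G(t)=\int_0^t\phi_1$. Then
\[
\chi_\omega(y_{-j}):=P(y_j>0\mid y_{-j})=\frac12+E\Big\{\sum_l\omega_lG(b_l(x))\Bigm|y_{-j}\Big\}.
\]
Let $F=\sum_l(\omega_l-\omega_l')G\circ b_l$, extended by zero to $\R^d$. We have $\|F\|_2^2\ge cm^{-2\beta-d}\|\omega-\omega'\|_1$ and $\|\nabla F\|_2\le Cm\|F\|_2$. By the assumption on $p$,
\[
E\{F(x+e)-F(x)\}^2\le\|\nabla F\|_2^2\,E|e|^2\le\|F\|_2^2/4 .
\]
Since $x+e$ is a function of $y_{-j}$, Pythagoras' theorem gives $E(\chi_\omega-\chi_{\omega'})^2\ge\frac34\|F\|_2^2$.

Let $\hat\chi(y_{-j})$ be the probability that $\hat f$ gives to $y_j>0$, and let $\chi_{\hat\omega}$ be nearest to $\hat\chi$ in mean square. Pinsker's inequality and the triangle inequality give
\[
K_j(f_0,\hat f)\ge cm^{-2\beta-d}\|\hat\omega-\omega\|_1 .
\]
Neighboring sample laws have divergence at most $nc_0^2m^{-2\beta-d}\le1/2$. By Assouad's lemma, the Bayes risk for variable $j$ is at least $cm^{-2\beta}\ge c\varepsilon_n^2$. Now average over $j$.

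(b) Let $x^{(1)}$ be the first coordinate of $x$. Take $\mu_1=x^{(1)}-1/2$ and $\mu_{-1}=v\mu_1$, where $v\in\{\pm(p-1)^{-1/2}\}^{p-1}$. Given $y_{-1}$, the variable $\mu_1(x)$ has density proportional to $\exp(t\,v'y_{-1}-t^2/2)$ on $|t|\le1/2$. Hence $P(y_1>0\mid y_{-1})=\chi(v'y_{-1})$, for a strictly increasing $\chi$ that depends on neither $v$ nor $p$.

By symmetry, the density of $y_{-1}$ is at least $e^{-1/8}$ times the standard normal density. For a standard normal vector $\xi$, we have $E\{\xi\chi(v'\xi)\}=c_2v$ with an absolute constant $c_2>0$. Define $\hat\chi$ as in (a), and put $\hat v=E_\xi\{\xi\hat\chi(\xi)\}/c_2$. The inequalities of Pinsker and Bessel give $K_1(f_0,\hat f)\ge c|\hat v-v|^2$. Neighboring sample laws have divergence at most $n/\{6(p-1)\}\le1/2$. Assouad's lemma, applied to the signs of $\hat v$, shows that $|\hat v-v|^2$ has Bayes risk at least $1/4$.\hfill$\square$

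\bigskip\noindent\textbf{Proof of Theorem 4}:

The parameters used for Theorem 3(a) satisfy (\ref{index}). Indeed, let $\Lambda$ form the block averages, so that $\|\Lambda\|_{\rm op}\le2\sqrt{d/p}$, and let $\Psi$ be $\mu_1$ extended by zero. That proof bounds the risk for $j=1$ separately, which gives the lower bound. For the upper bound we may assume that $n$ is large.

\emph{The estimator.} Use the prior of Section 2.2 with $\sigma=1$, further conditioned on $t(\mu)\le t_n=\lceil Cn\delta^2\rceil$. If this constant is large, Lemma \ref{prior}(i) shows that all parts of Lemma \ref{prior} remain valid. So do Lemma \ref{joint} and (\ref{final}). Fit the predictors in the first half of the sample, and draw a vector of curves $\tilde\mu$ from the posterior. Let $g$ be the resulting density of $y_{-1}$, and $f$ the true one. Both have order $e^{CL}$.

For $\eta:[0,1]^d\to[-M,M]$, let $g_\eta(y_1\mid y_{-1})$ be the conditional density in the model with curves $(\eta,\tilde\mu)$. Put $\eta_*=\Psi(\Lambda\tilde\mu)$. The rows of $\Lambda$ have $\ell_1$ norm at most $H$, and $\{t(\mu)\le t_n\}$ is convex and symmetric. Each coordinate of $\Lambda\tilde\mu/H$ therefore lies in this set and is bounded by $M$. On a bounded cube, the $C^\beta$ ball has sup-norm entropy at most $C\varepsilon_n^{-d/\beta}$ at radius $\varepsilon_n$. With Lemma \ref{prior}(ii), this yields a fixed set $\mathcal N$ of functions $\eta$ that approximates every possible $\eta_*$ within $C\varepsilon_n$ and has $\log|\mathcal N|\le Cn\delta^2\ell$.

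Place the uniform prior on $\{g_\eta:\eta\in\mathcal N\}$ and update it sequentially on the second half of the sample. Let $\hat f$ be the average of the successive predictive densities. The chain rule and convexity give, as in Yang and Barron (1999),
\begin{equation}\label{agg}
E\{K_1(f_0,\hat f)\mid\tilde\mu\}\le\min_{\eta\in\mathcal N}K_1(f_0,g_\eta)+C\delta^2\ell .
\end{equation}
Averaging $\hat f$ over the draw of $\tilde\mu$ removes the randomization without increasing the risk.

\emph{The approximation error.} Let $\phi_*(y)=\min_{|t|\le M}\phi_1(y-t)$, and consider the Hilbert norm $\|F\|_*^2=\int F^2/\phi_*$. The map $t\mapsto\phi_1(\cdot-t)$ has bounded derivatives of every order in this norm on $[-M,M]$. Since KL divergence is at most $\chi^2$ divergence, the minimum in (\ref{agg}) is at most $C\varepsilon_n^2+2E\Xi$, where
\[
\Xi=\|f_0(\cdot\mid y_{-1})-g_{\eta_*}(\cdot\mid y_{-1})\|_*^2
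\]
and the expectation is over $y_{-1}\sim f$.

Use the notation of the proof of Theorem 1 for $f$ and $g$, and identify components with their mean vectors. Then $V(b)=|b-a|^2$. The map $F(z)=\phi_1(\cdot-\Psi(z))$ is Lipschitz and $C^\beta$ in $\|\cdot\|_*$, with bounded constants, and
\[
\Xi=\|\av{F(\Lambda b)}_f-\av{F(\Lambda b)}_g\|_*^2 .
\]
Comparing both averages with $F(\Lambda a)$ gives
\begin{equation}\label{crude}
\Xi\le Cp^{-1}(\av V_f+\av V_g)\le Cp^{-1}(T+|\psi|).
\end{equation}
Put $\mathcal M_r^f=\av{(b-a)^{\otimes r}}_f$, and similarly for $g$ and $w$. A Taylor expansion at $\Lambda a$ gives
\begin{equation}\label{taylor}
\Xi\le C\sum_{1\le r<\beta}p^{-r}\|\mathcal M_r^f-\mathcal M_r^g\|^2+Cp^{-\beta}(\av{V^\beta}_f+\av{V^\beta}_g).
\end{equation}
Since all variances equal one, $\mathcal M_r^f=\nabla^r(f/q_a)/(f/q_a)$. Moreover, $f/q_a=(1+u)W/2$ and $g/q_a=(1-u)W/2$. On $\{|\psi|\le1\}$, the factors $1\pm u$ are bounded away from zero, and the Leibniz rule gives
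\[
\|\mathcal M_r^f-\mathcal M_r^g\|\le C\sum_{i=1}^r\|\nabla^iu\|\,\|\mathcal M_{r-i}^w\|\le C(1+T)^{r/2}\sum_{i=1}^rA_i .
\]
By (\ref{T}), we can choose $C_3$ so that $E(1+T)\one\{T>C_3L\}\le1/n$. On $\{|\psi|\le1,\ T\le C_3L\}$, use (\ref{taylor}), (\ref{T}) and Lemma \ref{deriv}. On the complement, use (\ref{crude}) and (\ref{tail}). We obtain
\[
E\Xi\le C(L/p)^\beta+Cp^{-1}\{K(f,g)+L^C\kappa\log^C(e/\kappa)+1/n\}.
\]
The first term is at most $C(p^{-\beta}+1/n)\log^\beta n$, as is seen by treating $p\le n$ and $p>n$ separately. By (\ref{final}), the second has expectation at most $C\varepsilon_n^2(\log n)^C$ over $\tilde\mu$. Substitution in (\ref{agg}) completes the proof.\hfill$\square$

\section*{REFERENCES}
\begin{small}
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Caputo, P., Menz, G. and Tetali, P. (2015). Approximate tensorization of entropy at high temperature. \emph{Ann. Fac. Sci. Toulouse Math.} 24.

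Chae, M., Kim, D., Kim, Y. and Lin, L. (2023). A likelihood approach to nonparametric estimation of a singular distribution using deep generative models. \emph{J. Mach. Learn. Res.} 24.

Chakraborty, S. and Dunson, D. B. (2026). Factor-assisted density estimation: when ambient dimension enables oracle rates. arXiv:2610.20944.

Chen, H.-B., Chewi, S. and Niles-Weed, J. (2021). Dimension-free log-Sobolev inequalities for mixture distributions. \emph{J. Funct. Anal.} 281.

Chen, J. and Wu, Y. (2026). Sharp regret--Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Dunson, D. B. and Xing, C. (2009). Nonparametric Bayes modeling of multivariate categorical data. \emph{J. Amer. Statist. Assoc.} 104.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9.

Fan, J. and Gu, Y. (2024). Factor augmented sparse throughput deep ReLU neural networks for high dimensional regression. \emph{J. Amer. Statist. Assoc.} 119. arXiv:2210.02002.

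Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. \emph{J. Amer. Statist. Assoc.} 117.

Feng, Y. (2023). Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28.

Hahn, P. R., Carvalho, C. M. and Mukherjee, S. (2013). Partial factor modeling: predictor-dependent shrinkage for linear regression. \emph{J. Amer. Statist. Assoc.} 108.

Jia, Z., Polyanskiy, Y. and Wu, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. arXiv:2306.12308.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37.

Kundu, S. and Dunson, D. B. (2011). Latent factor models for density estimation. arXiv:1108.2720.

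Lawrence, N. (2005). Probabilistic non-linear principal component analysis with Gaussian process latent variable models. \emph{J. Mach. Learn. Res.} 6.

Lee, J. and Ma, C. (2026). Dimension-free comparison inequalities between $f$-divergences for Gaussian location mixtures. arXiv:2610.25070.

M\"uller, P., Erkanli, A. and West, M. (1996). Bayesian curve fitting using multivariate normal mixtures. \emph{Biometrika} 83.

Norets, A. and Pati, D. (2017). Adaptive Bayesian estimation of conditional densities. \emph{Econometric Theory} 33.

Pati, D., Bhattacharya, A. and Dunson, D. B. (2011). Posterior convergence rates in non-linear latent variable models. arXiv:1109.5000.

Plummer, S., Zhou, S., Bhattacharya, A., Dunson, D. B. and Pati, D. (2021). Statistical guarantees for transformation based models with applications to implicit variational inference. \emph{AISTATS}. arXiv:2010.14056.

Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{Ann. Statist.} 48.

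Schapire, R. E., Freund, Y., Bartlett, P. and Lee, W. S. (1998). Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Ann. Statist.} 26.

Shen, W. and Ghosal, S. (2016). Adaptive Bayesian density regression for high-dimensional data. \emph{Bernoulli} 22.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

van der Vaart, A. W. and van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse gamma bandwidth. \emph{Ann. Statist.} 37.

Wade, S., Dunson, D. B., Petrone, S. and Trippa, L. (2014). Improving prediction from Dirichlet process mixtures via enrichment. \emph{J. Mach. Learn. Res.} 15.

Walker, S. (2004). New approaches to Bayesian consistency. \emph{Ann. Statist.} 32.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27.

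Zhou, S., Pati, D., Bhattacharya, A. and Dunson, D. B. (2017). Adaptive posterior convergence rates in non-linear latent variable models. arXiv:1701.07572.

\end{small}
\end{document}
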